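# Serving Every Coverage Level with One Ranking in Selective Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that may abstain is usually deployed by ranking its inputs once and moving a threshold to set the coverage. When the goal is accuracy, this loses nothing. Calibration error, however, is not an average of per-example losses, and in selective recalibration the best recalibrator also changes with the coverage. We ask what a single ranking costs in this setting.

For a frozen recalibrator it costs nothing: we give an explicit score that is exactly optimal at every coverage level. Against jointly optimized selectors and recalibrators, one ranking and one recalibrator stay within a bounded factor of the optimal error at every rejection rate $\rho$, provided they may reject $2\rho+\delta$. The factor $2$ cannot be lowered and $\delta$ cannot be removed, even if the recalibrator is refit at each threshold. The best error factor is, up to constants, the Remez constant of the recalibrator family at scale $\delta$. For $\mathrm{ECE}_q$, under mild conditions on the scores, it is $\Theta(\delta^{-1/q})$ for temperature scaling and $\Theta(\delta^{-1-1/q})$ for Platt scaling.

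## 1 Introduction

A system that refers some cases to a human expert rarely knows in advance how many it can refer. The standard solution is to score each input and adjust a threshold after training. The accepted sets are then nested: an input rejected at 90% coverage is also rejected at 80%.

Zollo et al. (2024) introduced *selective recalibration*, in which a selector and a simple post-hoc recalibrator are optimized together to minimize calibration error on the accepted inputs. They point out that one ordering serves all coverage levels when the goal is accuracy. They caution that calibration lacks the corresponding monotonicity, and so their loss targets one specific coverage. Yet their distribution-shift experiments, following Fisch et al. (2022), train one selector, sweep its threshold over coverages in $[0.5,1]$, and report the area under the error curve.

This raises a question: *can one ranking compete with selective recalibration solved separately at each coverage level?* There are two obstacles. Errors of opposite sign cancel among inputs with the same confidence, so rejecting more can make calibration worse. In addition, which inputs should be rejected depends on the recalibrator, which depends on the coverage.

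Our contributions are as follows:

- For a frozen recalibrator, we give a closed-form score that minimizes selective $\mathrm{ECE}_q$ at all coverage levels at once, for any distribution and any number of classes (Theorem 1).
- For the joint problem, we construct one ranking and one recalibrator that compete with every rejection rate $\rho$ while rejecting at most $2\rho+\delta$ (Theorem 2). The key fact is that two good solutions with sufficiently different recalibrators can be merged into a *perfectly* calibrated one.
- We prove matching lower bounds for every recalibrator family and score distribution in our setting (Theorem 3). We also show that the area under the curve of the best ranking can exceed that of the optimal curve by an arbitrary factor.

## 2 Related Work

For a per-example loss, optimal rejection thresholds the conditional risk. This goes back to Chow (1970), and Franc et al. (2023) prove it under a coverage constraint. It justifies the use of a single score in selective classification (Geifman & El-Yaniv, 2017). Theorem 1 is the counterpart for calibration error.

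Fisch et al. (2022) introduced selective calibration and observed that some selector always does at least as well as accepting everything. Zollo et al. (2024) combined selection with Platt scaling (Platt, 1999) and temperature scaling (Guo et al., 2017). They separated joint from sequential optimization on one mixture model at one coverage level. To our knowledge, no earlier work compares a single ranking with the optimal calibration error across coverage levels.

Selection can move the accuracy at a confidence level when the features carry information beyond the confidence, that is, when there is grouping loss (Perez-Lebel et al., 2023). This effect has been studied as a cause of miscalibration (McMahan & Muralidharan, 2012; Somani et al., 2026). It drives both our upper and our lower bounds.

Nested solutions are the subject of incremental optimization (Mettu & Plaxton, 2003). Our notion of competitiveness adapts the size-competitiveness of Chrobak et al. (2008), who obtain an optimal factor of $4$ for medians by taking unions of solutions. That argument does not apply here, because the union of two good rejection sets need not be good.

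We borrow several classical ideas. Theorem 1 combines trimming bounds for a mean (as in Horowitz & Manski, 1995) with marginal allocation for separable convex costs (Fox, 1966). The lower bound of $2$ embeds a rent-or-buy problem (Karlin et al., 1988). The explicit rates use the inequality of Remez (1936).

## 3 Background

Fix a pre-trained classifier, and let $\eta(x)$ be the probability that its prediction on input $x$ is correct. Let $h(x)\in[0,1]$ be the reported confidence, and fix $q\in[1,\infty)$. All quantities are population quantities.

### 3.1 Selectors and Rankings

A *selector* $g$ accepts $x$ with probability $g(x)\in[0,1]$. Its rejection rate is $\mathrm{rej}(g)=1-\mathbb E g$.

A *ranking* is a family of selectors $(g_s)_{0\le s<1}$ with $\mathrm{rej}(g_s)=s$ and $g_{s'}\le g_s$ whenever $s'\ge s$. Thresholding any score, with ties broken at random, gives a ranking.

### 3.2 Selective Calibration

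Let $Z=Z(x)$ be the variable by which predictions are grouped. For a bounded function $\psi(x)$, write

$$
w_g=\mathbb E[g\mid Z],\qquad 
\langle\psi\rangle_g=\frac{\mathbb E[g\psi\mid Z]}{w_g},\qquad 
\|\psi\|_g=\big(\mathbb E\big[w_g\,|\langle\psi\rangle_g|^q\big]\big)^{1/q},
$$

with $0/0=0$. The last quantity is a seminorm in $\psi$. The calibration error on accepted inputs is

$$
\mathrm{err}(g,h)=\frac{\|\eta-h\|_g}{(\mathbb E g)^{1/q}}\ \ge\ \|\eta-h\|_g .
$$

When $h$ is a one-to-one function of $Z$, this is exactly the $\text{SR-ECE}_q$ of Zollo et al. (2024). For a frozen $h$, one may simply take $Z=h(x)$.

## 4 One Ranking for All Coverage Levels

### 4.1 Selection Score

Given $h$, set $e=\pm(\eta-h)$, where the sign depends only on $Z$ and is chosen so that $\mathbb E[e\mid Z]\ge0$. Let $Q_z$ be the left-continuous quantile function of $e$ given $Z=z$.

Let $U$ be the conditional rank of $e$ given $Z$, with ties broken at random. Then $U$ is uniform on $(0,1)$, independent of $Z$, and $e=Q_Z(U)$ almost surely (Rüschendorf, 2009). Define the trimmed mean

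$$
\mu_z(p)=\frac1p\int_0^pQ_z(t)\,dt .
$$

Writing $\mu=\mu_Z(U)$, our score is

$$
\pi=\begin{cases}\mu^q+q\mu^{q-1}(e-\mu)&\text{if }\mu>0,\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

Inputs with the largest $\pi$ are rejected first. For $q=1$ the score is $e\cdot\mathbf 1\{\mu>0\}$.

### 4.2 Recalibration Models

For the joint problem, $Z$ is the classifier's scalar score and $\nu$ is its law. Let $\sigma$ be the logistic function.

**Assumption 1.** The law $\nu$ has no atoms. The recalibrators are $h_u=\sigma(u(Z))$ for $u\in\Theta$, where:

- $V\ne\{0\}$ is a finite-dimensional space of bounded measurable functions, and no nonzero member of $V$ vanishes on a set of positive $\nu$-measure;
- $\Theta\subset V$ is compact and convex, has nonempty interior, and consists of one-to-one functions.

Binary temperature scaling has $u(z)=z/T$. Platt scaling has $u(z)=az+b$, with the slope kept away from zero.

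Let $\ell=\min\{\sigma'(t):|t|\le\max_{u\in\Theta}\|u\|_\infty\}>0$. For $u,u'\in\Theta$, we have pointwise

$$
\ell\,|u-u'|\le|h_u-h_{u'}|\le|u-u'|,\qquad \ell\le h_u\le1-\ell. \tag{2}
$$

The *Remez constant* measures how small a change of recalibrator can look on a set of mass $m\in(0,1]$:

$$
R(m)=\sup\left\{\frac{\|v\|_\infty}{\|v\mathbf 1_S\|_{L^q(\nu)}}:\ v\in V\setminus\{0\},\ \nu(S)\ge m\right\},\qquad \Lambda(m)=\frac{R(m)}{\ell}.
$$

It is finite, nonincreasing, and at least $m^{-1/q}$ (Appendix A.1).

### 4.3 Choosing One Recalibrator

The benchmark is selective recalibration solved separately at each rejection rate:

$$
\mathrm{OPT}(\rho)=\min\{\mathrm{err}(g,h_u):\ \mathrm{rej}(g)\le\rho,\ u\in\Theta\}.
$$

The minimum is attained (Appendix A.3).

Fix $\gamma,m>0$ with $2\gamma+2m<1$, and write $\Lambda=\Lambda(m)$. Let $N$ be the largest integer with $2N\gamma+2m<1$. For $j=1,\dots,N$, let $(G_j,u_j)$ attain $E_j=\mathrm{OPT}(j\gamma)$. Call a pair $i<k$ *separated* if

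$$
\|u_i-u_k\|_\infty\ge\Lambda\,(E_i+E_k).
$$

If no pair is separated, output $u=u_N$. Otherwise, take a separated pair $(i,k)$ with $k$ as small as possible, and proceed as follows.

1. If $(k-1,k)$ is separated, output the point of the segment $[u_{k-1},u_k]$ at distance $\Lambda E_{k-1}$ from $u_{k-1}$.
2. If not, output the point of $[u_i,u_k]$ at distance $\Lambda E_k$ from $u_k$.

At inference time, report $h_u$ and threshold its score (1). Only the threshold depends on the coverage.

## 5 Theoretical Analysis

### 5.1 Setup

**Definition 1.** Let $c\ge1$ and $0\le\delta<1/2$. A ranking is *$(c,\delta,K)$-competitive* if, for every $\rho\ge0$ with $c\rho+\delta\le1/2$, there are $s\le c\rho+\delta$ and $u\in\Theta$ with

$$
\mathrm{err}(g_s,h_u)\le K\cdot\mathrm{OPT}(\rho).
$$

Let $K^*(c,\delta)$ be the infimum of all $K$ such that every data distribution with score law $\nu$ admits a $(c,\delta,K)$-competitive ranking. It is $\infty$ if there is no such $K$.

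The cutoff $1/2$ matches the coverage range used by Zollo et al. (2024). The definition allows the recalibrator to be refit at each threshold. Our lower bounds hold despite this freedom, and our upper bound does not use it. Proofs are in Appendix A.

### 5.2 Main Theoretical Results

#### 5.2.1 One Ranking versus Selection Alone

**Theorem 1.** *For any distribution, grouping variable $Z$ and confidence function $h$, the ranking defined by (1) satisfies, for every $s\in[0,1)$,*

$$
\mathrm{err}(g_s,h)=\min_{\mathrm{rej}(g)\le s}\mathrm{err}(g,h)=\big(\mathbb E[\pi\mid \text{accepted by }g_s]\big)^{1/q}.
$$

**Intuition and interpretation.** Within a confidence level, the ranking removes the inputs that push the accuracy furthest in the direction of the existing bias, until that bias is zero. The score is the marginal gain from each removal. These gains diminish, so no decision ever needs to be undone.

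This differs from rejecting the worst-predicted inputs. Suppose that $h\equiv0.7$, that $\eta=0.2$ on 10% of inputs, and that $\eta=0.8$ on the rest. Rejecting the first group raises the error from $0.04$ to $0.1$. The optimal ranking rejects from the second group and reaches zero error at coverage $0.6$.

#### 5.2.2 One Ranking versus Joint Optimization

**Theorem 2.** *Under Assumption 1, let $u$ be the output of Section 4.3 and let $(g_s)$ be its ranking. For every $\rho\ge0$ with $2\rho+2\gamma+2m<1$, at least one of the following holds:*

*(a) $\mathrm{err}(g_{\rho+\gamma},h_u)\le(1+5\Lambda(m))\,\mathrm{OPT}(\rho)$;*

*(b) $\rho>\gamma$ and $\mathrm{err}(g_{2\rho+2\gamma+2m},h_u)=0$.*

*Consequently,*

$$
K^*(c,\delta)\le1+5R(c\delta/8)/\ell\qquad\text{for }c\ge2,\ 0<c\delta\le1,
$$

*and $K^*(c,\delta)<\infty$ whenever $\delta>\max\{0,(2-c)/4\}$.*

**Intuition and interpretation.** As long as the optimal recalibrators stay close together, relative to their errors, one of them serves all the corresponding coverage levels. Now suppose that two are far apart, and consider a recalibrator between them. At most scores, one selector leaves it overconfident and the other leaves it underconfident. A score-dependent mixture of the two selectors then calibrates it exactly, at roughly the sum of their rejection rates. So the first real conflict between coverage levels already yields zero error, and later conflicts do not matter. This is why the factor is $2$ regardless of the number of parameters.

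**Theorem 3.** *Under Assumption 1, there is a constant $C$, depending only on $\nu$, $V$, $\Theta$ and $q$, such that the following hold.*

*(a) If $1\le c<2$ and $\delta<(2-c)/4$, then $K^*(c,\delta)=\infty$.*

*(b) If $0<Cc\delta\le1$, then $K^*(c,\delta)\ge R(Cc\delta)/C$. In particular, $K^*(c,0)=\infty$ for every $c$.*

*(c) For every $K$, there is a distribution with score law $\nu$ on which every ranking satisfies*

$$
\int_0^{1/2}\min_{u\in\Theta}\mathrm{err}(g_s,h_u)\,ds\ >\ K\int_0^{1/2}\mathrm{OPT}(s)\,ds .
$$

**Intuition and interpretation.** In (a), the error can be reduced by rejecting many small groups one after another, or removed by rejecting one large group. A ranking that switches from the first strategy to the second pays for both.

In (b) and (c), a tiny set of outliers must be rejected to do well at high coverage. The best recalibrator at lower coverage needs those same outliers to balance other inputs, and a ranking cannot readmit them.

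Together, Theorems 2 and 3 determine when $K^*$ is finite, apart from the boundary $\delta=(2-c)/4>0$. They also give its order.

**Corollary 4.** *Under Assumption 1, as $\delta\to0$:*

| Recalibrator | Score law | $K^*(2,\delta)$ |
|---|---|---|
| Temperature scaling | logits in $[z_0,z_1]$ with $z_0>0$ | $\Theta(\delta^{-1/q})$ |
| Platt scaling | density bounded above and below on a compact interval | $\Theta(\delta^{-1-1/q})$ |
| Polynomial logits of degree at most $k$, $k\ge1$ | as for Platt scaling | $\Theta(\delta^{-k-1/q})$ |

#### 5.2.3 Extensions

The following statements are verified in Appendix A.5.

**Multi-class temperature scaling.** Let $h_t$ be the top softmax probability at inverse temperature $t$, with $t$ in a compact interval. Suppose that $0<a\le\partial_th_t(x)\le b$, and that error is measured on bins $Z$ fixed before recalibration. Then Theorem 2(a)–(b) holds with $\Lambda(m)=(b/a)m^{-1/q}$.

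**No grouping loss.** If $\eta$ is a function of $Z$, then the recalibrator that is optimal at $\rho=1/3$, together with its ranking, is within a factor $1+2\Lambda(1/3)$ of $\mathrm{OPT}(\rho)$ for all $\rho\le1/3$. No extra rejection is needed. On this range, the losses in Theorem 3 therefore require both informative features and a choice of recalibrator.

## 6 Conclusion

Selective calibration has an exactly optimal ranking, as selective accuracy does. Selective recalibration does not. The cost of insisting on one ranking is a doubled rejection rate, an additive slack, and an error factor set by the recalibrator's Remez constant. In the worst case, refitting the recalibrator at each threshold improves this trade-off only by constants in the error factor and its scale.

These are population results, and we do not address estimating the score from a small validation set. Our lower bounds concern ratios of errors, and the absolute errors in those constructions are small.

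### Broader Impact Statement

As the example after Theorem 1 shows, optimal selective calibration may reject well-predicted inputs and keep badly predicted ones whose errors cancel. Zero selective calibration error should not be read as a guarantee for individuals or subgroups.

# Appendix

## A Theory: Details and Proofs

### A.1 Details on the Remez Constant

The map $v\mapsto\inf_{\nu(S)\ge m}\|v\mathbf 1_S\|_{L^q}$ is 1-Lipschitz in the sup norm. It is positive for $v\neq0$, because such a $v$ is nonzero almost everywhere. Compactness of the unit sphere of $V$ then gives $R(m)<\infty$. Monotonicity is immediate, and taking $\nu(S)=m$ gives $R(m)\ge m^{-1/q}$.

Since $\nu$ has no atoms, the minimum of $\mathbb E[w|v|^q]$ over weights $0\le w(Z)\le1$ with $\mathbb Ew\ge m$ is attained by an indicator. Combined with (2), this shows that for every selector $g$ and set of scores $S$,

$$
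\mathbb E[g\mathbf 1_S]\ge m\quad\Longrightarrow\quad\|u-u'\|_\infty\le\Lambda(m)\,\|(h_u-h_{u'})\mathbf 1_S\|_g .\tag{3}
$$

The triangle inequality and (2) also give

$$
|\mathrm{err}(g,h_u)-\mathrm{err}(g,h_{u'})|\le\|u-u'\|_\infty.\tag{4}
$$

### A.2 Proof of Theorem 1

We let selectors depend on the tie-breaking randomness in $U$. Averaging over that randomness changes neither coverage nor error.

Put $J(g)=\|\eta-h\|_g^q=\|e\|_g^q$. The function $(A,w)\mapsto w|A/w|^q$ is the perspective of a convex function, so $J$ is convex in $g$.

**Step 1: the cost at one score.** Define $\Phi_z(p)=p\,(\mu_z(p))_+^q$ and $\Phi_z(0)=0$. The function $p\mapsto\int_0^pQ_z$ is convex. The function $(A,p)\mapsto p(A/p)_+^q$ is jointly convex and nondecreasing in $A$. Hence $\Phi_z$ is convex, and it is continuous on $[0,1]$.

Where $\mu_z(p)>0$, the chain rule shows that the left derivative of $\Phi_z$ is

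$$
\mu_z(p)^q+q\,\mu_z(p)^{q-1}\big(Q_z(p)-\mu_z(p)\big).
$$

Where $\mu_z(p)\le0$, the left derivative is zero, because $\mu_z$ is nondecreasing. Thus $\pi$ is the left derivative of $\Phi_Z$ at $U$. It is nonnegative and nondecreasing in $U$, and

$$
\Phi_Z(p)=\mathbb E[\pi\mathbf 1\{U\le p\}\mid Z].\tag{5}
$$

**Step 2: a lower bound for every selector.** Among selectors that keep a fraction $w$ of a score level, the accepted sum of $e$ is smallest when the lowest values are kept. So $\mathbb E[ge\mid Z]\ge\int_0^{w_g}Q_Z$, and

$$
J(g)\ge\mathbb E\,\Phi_Z(w_g)=\mathbb E[\pi\mathbf 1\{U\le w_g\}].
$$

The event $\{U\le w_g\}$ has probability $\mathbb Eg$. Let $\bar\pi(\beta)$ be the mean of the lowest $\beta$-fraction of the values of $\pi$. It is nondecreasing in $\beta$. If $\mathrm{rej}(g)\le s$, then

$$
\mathrm{err}(g,h)^q\ge\bar\pi(\mathbb Eg)\ge\bar\pi(1-s).
$$

**Step 3: the ranking attains the bound.** For some $\tau\ge0$, the selector $g_s$ is a convex combination of $\mathbf 1\{\pi<\tau\}$ and $\mathbf 1\{\pi\le\tau\}$. Let $I$ be either indicator. At each score $z$, it equals $\mathbf 1\{U\le p\}$ almost surely, for some $p=p(z)$.

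We claim that $\mu_z(p)\ge0$ whenever $p>0$. If $p=1$, this holds by the choice of sign in $e$. If $0<p<1$, every larger rank has $\pi>0$ and hence a positive trimmed mean, so the claim follows by continuity of $\mu_z$.

Therefore $J(I)=\mathbb E\,\Phi_Z(p(Z))=\mathbb E[\pi I]$, by (5). Convexity of $J$ gives

$$
J(g_s)\le\mathbb E[\pi g_s]=(1-s)\,\bar\pi(1-s),
$$

which matches Step 2. ∎

### A.3 Proof of Theorem 2

For each $u$, the minimum over selectors is attained by Theorem 1, and it is continuous in $u$ by (4). Since $\Theta$ is compact, $\mathrm{OPT}(\rho)$ is attained.

**Lemma 5 (Merging).** *Let $(G_0,u_0)$ and $(G_1,u_1)$ have errors $E_0$ and $E_1$, and suppose that*

$$
s:=\mathrm{rej}(G_0)+\mathrm{rej}(G_1)+2m<1 .
$$

*If $u\in[u_0,u_1]$ satisfies $\|u-u_i\|_\infty\ge\Lambda(m)E_i$ for $i=0,1$, then some selector $g$ has $\mathrm{rej}(g)\le s$ and $\mathrm{err}(g,h_u)=0$.*

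*Proof.* Let $S_i$ be the set of scores at which

$$
|\langle\eta-h_{u_i}\rangle_{G_i}|>|\langle h_u-h_{u_i}\rangle_{G_i}| .
$$

If $\mathbb E[G_i\mathbf 1_{S_i}]\ge m$, then (3) gives the contradiction

$$
E_i\ge\|(\eta-h_{u_i})\mathbf 1_{S_i}\|_{G_i}>\|(h_u-h_{u_i})\mathbf 1_{S_i}\|_{G_i}\ge\frac{\|u-u_i\|_\infty}{\Lambda(m)}\ge E_i .
$$

So $G_i'=G_i\mathbf 1_{S_i^c}$ rejects at most $\mathrm{rej}(G_i)+m$.

Write $w_i=w_{G_i'}$ and $w=\min(w_0,w_1)$. At a score with $w>0$, put

$$
a_i=\langle\eta-h_u\rangle_{G'_i}=\langle\eta-h_{u_i}\rangle_{G_i}-\langle h_u-h_{u_i}\rangle_{G_i}.
$$

This score lies outside $S_0\cup S_1$, so the second term is at least as large in absolute value as the first. Since $u$ is on the segment, either $h_{u_0}\le h_u\le h_{u_1}$ at this score, or both inequalities are reversed. In the first case $a_0\le0\le a_1$, and in the second $a_1\le0\le a_0$.

Let $\lambda=|a_1|/(|a_0|+|a_1|)$, with $\lambda=1/2$ if both vanish. Then $\lambda a_0+(1-\lambda)a_1=0$. Define

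$$
g=w\left(\lambda\frac{G'_0}{w_0}+(1-\lambda)\frac{G'_1}{w_1}\right),
$$

and set $g=0$ where $w=0$. Then $0\le g\le1$, $w_g=w$, and $\langle\eta-h_u\rangle_g=0$. Finally, $1-w\le(1-w_0)+(1-w_1)$ gives $\mathrm{rej}(g)\le s$. ∎

**The two alternatives.** Given $\rho$, let $j=\max\{1,\lceil\rho/\gamma\rceil\}$. Then $\rho\le j\gamma\le\rho+\gamma$, so $j\le N$ and $E_j\le\mathrm{OPT}(\rho)$. Note that $E_1\ge E_2\ge\cdots$. By (4) and Theorem 1, alternative (a) holds whenever

$$
\|u-u_j\|_\infty\le5\Lambda E_j.\tag{6}
$$

If no pair is separated, then $\|u_N-u_j\|_\infty\le2\Lambda E_j$, so (6) holds.

Otherwise, let $k\ge2$ be as in Section 4.3. We have $\|u-u_{k-1}\|_\infty\le3\Lambda E_{k-1}$. This is immediate in case 1. In case 2, it follows from $\|u_k-u_{k-1}\|_\infty\le2\Lambda E_{k-1}$.

- Suppose $j<k$. No pair of indices below $k$ is separated, so $\|u_{k-1}-u_j\|_\infty\le2\Lambda E_j$. Hence (6) holds.
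- Suppose $j\ge k$. Then $\rho>\gamma$. By construction, $u$ satisfies the hypothesis of Lemma 5 for a separated pair with indices at most $k$. So $h_u$ achieves zero error at a rejection rate of at most $2k\gamma+2m\le2\rho+2\gamma+2m$. Theorem 1 gives (b).

**The bounds on $K^*$.** For $c\ge2$ and $0<c\delta\le1$, take $\gamma=\delta/4$ and $m=c\delta/8$. If $c\rho+\delta\le1/2$, then $2\rho+2\gamma+2m\le3/4$, so the alternatives apply. In (a), the rejection rate is $\rho+\gamma\le c\rho+\delta$. In (b), we have $\rho>\delta/4$, and so

$$
2\rho+2\gamma+2m=2\rho+\delta+(c-2)\delta/4\le c\rho+\delta .
$$

This proves the stated bound. Since $K^*$ is nonincreasing in both arguments, it is finite for all $c\ge2$ and $\delta>0$.

For $c<2$ and $\delta>(2-c)/4$, put $\delta'=\frac2c\big(\delta-\frac{2-c}4\big)\in(0,\delta]$. Every $\rho\le(1/2-\delta)/c$ satisfies $2\rho+\delta'\le c\rho+\delta$. Hence $K^*(c,\delta)\le K^*(2,\delta')<\infty$. ∎

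### A.4 Proof of Theorem 3

#### A.4.1 Data Generation Model

Let $x=(Z,\xi)$, where $Z\sim\nu$ and $\xi$ is independent and uniform on $[0,1]$. The variable $\xi$ lets us give different values of $\eta$ to prescribed fractions of each score level.

Fix $u_0$ in the interior of $\Theta$. For $v\in V$ with $\|v\|_\infty=1$, write $p_t=\sigma(u_0+tv)$. This is an admissible recalibrator for all small $t\ge0$.

For small $0\le t\le t'$, we say that a score level has *core $p_t$ and mean $p_{t'}$* if $\eta=p_t$ except on a fraction of *outliers*. The outliers have $\eta=\mathbf 1\{v(Z)>0\}$, and their fraction is chosen so that $\mathbb E[\eta\mid Z]=p_{t'}$. By (2), this fraction is at most $t'/\ell$. Every input on such a level satisfies

$$
\operatorname{sgn}(v)\,(\eta-p_0)\ge|p_t-p_0| .\tag{7}
$$

#### A.4.2 The Factor Two: Part (a)

Fix $K\ge1$ and any $v\in V$ with $\|v\|_\infty=1$. Choose an integer $n$ with $\delta<(2-c)/4-1/n$. Let $m=1/(4n)$ and $\Lambda=\Lambda(m)$.

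Partition the scores into a set $A$ of mass $1/4$ and sets $B_1,\dots,B_{3n}$ of mass $m$ each. Write $B_{\le j}=B_1\cup\dots\cup B_j$, which is empty for $j\le0$. Take $\varepsilon>0$ so small that $p_\varepsilon$ is admissible, $\varepsilon/\ell\le m$, and $K\varepsilon\Lambda(1+\Lambda)<1$.

Set $\eta=p_0$ on $A$, and give $B_j$ core $p_{\varepsilon^j}$ and mean $p_\varepsilon$.

Rejecting $A$ and reporting $p_\varepsilon$ shows that $\mathrm{OPT}(nm)=0$. Rejecting $B_{\le j-1}$ and all outliers, and reporting $p_0$, shows that $\mathrm{OPT}(jm)\le\varepsilon^j$ for $1\le j\le n$.

Say that $g$ *drops* a set $S$ if $\mathbb E[g\mathbf 1_S]<m$.

**Claim.** *If $g$ drops neither $A$ nor $B_{\le j}$, then $\mathrm{err}(g,h_u)\ge\varepsilon^j/(\Lambda(1+\Lambda))$ for all $u\in\Theta$.*

To see this, let $E=\mathrm{err}(g,h_u)$. Applying (3) on $A$ gives $\|u-u_0\|_\infty\le\Lambda E$. Applying (3) and (7) on $B_{\le j}$ then gives

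$$
\frac{\varepsilon^j}{\Lambda}\le\|(p_{\varepsilon^j}-p_0)\mathbf 1_{B_{\le j}}\|_g\le\|(\eta-p_0)\mathbf 1_{B_{\le j}}\|_g\le E+\|u-u_0\|_\infty\le(1+\Lambda)E,
$$

which proves the claim.

Suppose that a ranking is $(c,\delta,K)$-competitive. Since $c/4+\delta<1/2$, it has a member $G_j$ serving $\rho=jm$ for each $1\le j\le n$. This member achieves error at most $K\varepsilon^j$, so by the claim it drops $A$ or $B_{\le j-1}$. The member $G_n$ achieves error zero and keeps mass at least $3/4-1/2\ge m$ of $B_{\le3n}$. It must therefore drop $A$.

Let $j$ be the first index for which $G_j$ drops $A$. If $j\ge2$, then $G_{j-1}$ drops $B_{\le j-2}$. By nestedness, the member with rejection rate $cjm+\delta$ drops both $A$ and $B_{\le j-2}$. Hence

$$
cjm+\delta\ge(n-1)m+(j-3)m .
$$

Using $j\le n$ and $c\ge1$, we obtain

$$
\delta\ge(n-4)m-(c-1)nm=\frac{2-c}4-\frac1n,
$$

which contradicts the choice of $n$. ∎

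#### A.4.3 An Irreversible Rejection

Let $\kappa\ge1$ be the value of $\Lambda(1/4)$ computed with $q=1$, and put $\alpha=1/(4\kappa(1+\kappa))$.

**Lemma 6.** *Let $0<2r\le m\le1/4$, and put $b_m=\min\{\alpha,\,1/(2\Lambda(m/2))\}$. For all sufficiently small $\Delta>0$, there is a distribution with score law $\nu$ such that:*

*(i) $\mathrm{OPT}(0)\le\Delta$, $\ \mathrm{OPT}(\Delta/\ell)\le4\Delta/R(m)$, and $\mathrm{OPT}(r)=0$.*

*(ii) Suppose that $\mathrm{rej}(g)\le\alpha r$ and $\mathrm{err}(g,h_u)\le\alpha\Delta$ for some $u\in\Theta$. Then every $g'\le g$ with $\mathrm{rej}(g')\le m/2$ has $\mathrm{err}(g',h_{u'})\ge b_m\Delta$ for all $u'\in\Theta$.*

*Proof.* Choose $v$ with $\|v\|_\infty=1$ and a set $M$ of mass $m$ such that $\|v\mathbf 1_M\|_{L^q}\le2/R(m)$. Split the remaining scores into sets $H$ and $L$, each of mass at least $3/8$. Take $\Delta\le\ell r$ with $p_\Delta$ admissible, and define $\eta$ as follows.

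- On $M$, set $\eta=p_\Delta$.
- Give $H$ core $p_0$ and mean $p_\Delta$.
- On $L$, set $\eta=p_\Delta$, except on a fraction $r$ of each level, where $\eta=p_\Delta-(p_\Delta-p_0)/r$.

By (2), $\eta\in[0,1]$. On $L$, we have $\mathbb E[\eta\mid Z]=p_0$ and $|\eta-p_0|\le\Delta/r$.

*Part (i).* Reporting $p_0$ with no rejection gives error at most $\Delta$. If we also reject the outliers of $H$, error remains only on $M$. The coverage is at least $1/2$, so that error is at most $2\Delta\|v\mathbf 1_M\|_{L^q}\le4\Delta/R(m)$. Finally, rejecting only the exceptional fraction of $L$ and reporting $p_\Delta$ gives error zero.

*Part (ii).* Write $\|\psi\|_{g,1}=\mathbb E\,|\mathbb E[g\psi\mid Z]|$ for the seminorm with $q=1$. Jensen's inequality gives $\|\eta-h_u\|_{g,1}\le\mathrm{err}(g,h_u)$. Both $g$ and $g'$ reject at most $1/8$, so each keeps mass at least $1/4$ of $H$ and of $L$.

First, $L$ forces $u$ to be close to $u_0$. On $L$,

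$$
\mathbb E[g(\eta-p_0)\mid Z]=-\mathbb E[(1-g)(\eta-p_0)\mid Z],
$$

so $\|(\eta-p_0)\mathbf 1_L\|_{g,1}\le(\Delta/r)\cdot\alpha r=\alpha\Delta$. Hence $\|(h_u-p_0)\mathbf 1_L\|_{g,1}\le2\alpha\Delta$, and (3) with $q=1$ gives $\|u-u_0\|_\infty\le2\kappa\alpha\Delta$.

Second, $g$ keeps little of the outliers' contribution on $H$. By (7), $\eta-p_0$ has one sign on each level of $H$. Therefore

$$
\|(\eta-p_0)\mathbf 1_H\|_{g',1}\le\|(\eta-p_0)\mathbf 1_H\|_{g,1}\le\alpha\Delta+\|u-u_0\|_\infty\le(1+2\kappa)\alpha\Delta .
$$

Third, this forces $u'$ to be close to $u_0$ as well. We may assume $\mathrm{err}(g',h_{u'})\le\alpha\Delta$, since otherwise we are done. Then $\|(h_{u'}-p_0)\mathbf 1_H\|_{g',1}\le(2+2\kappa)\alpha\Delta$, and (3) with $q=1$ gives

$$
\|u'-u_0\|_\infty\le2\kappa(1+\kappa)\alpha\Delta=\Delta/2 .
$$

So $u'$ is at distance at least $\Delta/2$ from $u_0+\Delta v$. The selector $g'$ keeps mass at least $m/2$ of $M$, where $\eta=p_\Delta$. By (3),

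$$
\mathrm{err}(g',h_{u'})\ge\|(p_\Delta-h_{u'})\mathbf 1_M\|_{g'}\ge\frac{\Delta}{2\Lambda(m/2)} .\qquad∎
$$

#### A.4.4 Parts (b) and (c)

**Part (b).** Put $C=24/\alpha$, $r=2\delta/\alpha$ and $m=2(cr+\delta)$. Then $2r\le m\le Cc\delta/4\le1/4$. Apply Lemma 6 with $\Delta$ small enough that $c\Delta/\ell\le\delta$.

Suppose that a ranking is $(c,\delta,K)$-competitive with $K\le\alpha R(m)/4$. Its member $G$ serving $\rho=\Delta/\ell$ rejects at most $2\delta=\alpha r$ and achieves error at most $\alpha\Delta$. Its member $G'$ serving $\rho=r$ rejects at most $m/2$ and achieves error zero.

If $G'\le G$, this contradicts Lemma 6(ii). Otherwise $G'\ge G$, so $\mathrm{rej}(G')\le\alpha r$, and Lemma 6(ii) with $g=g'=G'$ again gives a contradiction. Therefore

$$
K^*(c,\delta)\ge\alpha R(m)/4\ge R(Cc\delta)/C .
$$

Since $K^*(c,0)\ge K^*(c,\delta)$, letting $\delta\to0$ gives $K^*(c,0)=\infty$.

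**Part (c).** Fix $m\le1/4$ and apply Lemma 6 with $r=b_mm/4$. For small $\Delta$, part (i) gives

$$
\int_0^{1/2}\mathrm{OPT}(s)\,ds\le\frac{\Delta^2}{\ell}+\frac{4r\Delta}{R(m)}\le\frac{5r\Delta}{R(m)} .
$$

Take any ranking, with the best recalibrator at each threshold. If its error exceeds $\alpha\Delta$ throughout $[0,\alpha r]$, its area is at least $\alpha^2r\Delta$. Otherwise, part (ii) shows that its error is at least $b_m\Delta$ throughout $[m/4,m/2]$, and its area is at least $r\Delta$.

In both cases, the ratio of the two areas is at least $\alpha^2R(m)/5$. This tends to infinity as $m\to0$. ∎

### A.5 Proofs of Corollary 4 and the Extensions

**Corollary 4.** By Theorems 2 and 3(b), it suffices to find the order of $R(m)$. For temperature scaling, $V$ is spanned by $z$, so

$$
m^{-1/q}\le R(m)\le(z_1/z_0)\,m^{-1/q}.
$$

For the other rows we use the following form of the Remez inequality (Remez, 1936; Brudnyi & Ganzburg, 1973). If $v$ is a real polynomial of degree at most $k$, and $S$ is a subset of a bounded interval $I$ with Lebesgue measure $|S|>0$, then

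$$
\sup_I|v|\le(4|I|/|S|)^k\sup_S|v| .
$$

Let $\nu(S)\ge m$. By Markov's inequality, $|v|\le(2/m)^{1/q}\|v\mathbf 1_S\|_{L^q}$ on a subset of $S$ of mass at least $m/2$. The density is bounded above, so this subset has Lebesgue measure $\Omega(m)$. Hence $R(m)=O(m^{-k-1/q})$.

For the matching lower bound, take $v(z)=(z-\min I)^k$ and let $S$ be the leftmost interval of mass $m$. It has length $O(m)$, because the density is bounded below. Platt scaling is the case $k=1$. ∎

**Multi-class temperature scaling.** Theorem 1 holds for any grouping variable. Beyond that theorem, Lemma 5 and the two alternatives use only (3), (4), and the ordering of the confidences along a segment within each group.

Measure the distance between parameters by $b|t-t'|$. Then (4) holds, and the ordering holds because $h_t$ increases in $t$. Finally, $|\langle h_t-h_{t'}\rangle_g|\ge a|t-t'|$ wherever $w_g>0$. This gives (3) with $\Lambda(m)=(b/a)m^{-1/q}$. ∎

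**No grouping loss.** Let $(G,u)$ be optimal at $1/3$, and let $(G',u')$ be optimal at $\rho\le1/3$. The selector $w=\min(w_G,w_{G'})$ has coverage at least $1/3$. Since $\eta$ is a function of $Z$,

$$
\|h_u-h_{u'}\|_w\le\|\eta-h_u\|_G+\|\eta-h_{u'}\|_{G'}\le2\,\mathrm{OPT}(\rho).
$$

By (3) and (4), $\mathrm{err}(G',h_u)\le(1+2\Lambda(1/3))\,\mathrm{OPT}(\rho)$. By Theorem 1, the ranking for $h_u$ does at least as well. ∎
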